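# What Trimming Leaves in the Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be an $n\alpha\times n$ matrix with entries bounded by $1$, and reveal a random subset of its entries, of order $\epsilon$ per row. Keshavan, Montanari and Oh erase the rows and columns with more than twice the average number of revealed entries, and prove that the remaining noise has operator norm at most $C\sqrt\epsilon$. We determine the best asymptotic constant $C$, for every aspect ratio and every trimming factor. It is a staircase with infinitely many steps, located at $\epsilon\asymp(\log n)^{1/k}$. For square matrices and the factor two, $C=2$ as long as $\epsilon\gg\sqrt{\log n}$, and the following levels are
$$2.197\ldots,\quad 2.38\ldots,\quad\dots\quad\uparrow\ 2\sqrt2 .$$
We also find the profile of each step, the edge of the spectrum for large constant $\epsilon$, and the limiting error of the trimmed spectral estimator. This error has a discontinuous transition. In the sparsest regime, the factor two multiplies by $3+2\sqrt2$ the number of entries needed to detect a square sign matrix.

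## 1 Introduction

Consider a large table of ratings in which almost every cell is blank. A quick way to guess the blanks is to fill them with zeros and keep the leading terms of the singular value decomposition. On very sparse tables this fails, because the leading singular vectors describe only the busiest customers. Keshavan, Montanari and Oh [KMO10] repaired the method by *trimming*, that is, by erasing each row and column that holds more than twice its share of the data.

We ask what trimming leaves behind. How large are the remaining spurious singular values, and what produces them once the busy rows are gone? Does the factor two matter?

We will see that these singular values come from rare trees of rows and columns that all sit just below the threshold. The sparser the data, the deeper such a tree can be. Each new generation causes a phase transition.

### 1.1 Model definition

Let $M$ be a deterministic $m\times n$ matrix with $|M_{ij}|\le1$, where $m=\alpha n$, $\alpha\ge1$ is fixed and $n\to\infty$. Its rank is arbitrary. As in the proofs of [KMO10], each entry is revealed independently with probability $p=\epsilon/\sqrt{mn}$. The matrix $M^E$ agrees with $M$ on the revealed set $E$ and vanishes elsewhere.

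Columns have *type* $+$ and rows have type $-$. With $a_\pm=\alpha^{\pm1/2}$, a row or column of type $\tau$ has on average $a_\tau\epsilon$ revealed entries. We assume $\epsilon\le(\log n)^2$, since trimming removes nothing once $\epsilon\gg\log n$.

Fix $\nu\in(0,1]$ such that the mean of $M_{ij}^2$ along every row and every column is at most $\nu+o(1)$. The choice $\nu=1$ is always allowed. Our upper bounds need nothing else. For lower bounds we use two conditions.

**H1.** For each $\eta>0$, the fraction of entries with $M_{ij}^2\ge1-\eta$ is bounded away from $0$.

**H2.** The means of $M_{ij}^2$ along rows and columns equal $\nu+o(1)$, uniformly.

Both hold with $\nu=1$ for *sign matrices*, whose entries are $\pm1$. They also hold almost surely, with $\nu=1/r$, for the rank-$r$ matrix of scalar products between independent uniform unit vectors of $\mathbb R^r$, with $r$ fixed.

### 1.2 Algorithm

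We study the first two steps of the algorithm of [KMO10], with a general factor $\theta>1$ in place of $2$.

**Trimming.** Erase from $M^E$ each row or column of type $\tau$ with more than $\theta a_\tau\epsilon$ revealed entries. Call the result $\widetilde M^E$.

**Projection.** Return $\mathsf T_r(\widetilde M^E)$, defined as $1/p$ times a best rank-$r$ approximation of $\widetilde M^E$.

The analysis in [KMO10] rests on its Lemma 3.2, the bound $\|\widetilde M^E-pM\|_2\le C\sqrt{\alpha\epsilon}$.

### 1.3 Main results

Put
$$d=\nu\epsilon,\qquad \Theta=\theta/\nu,\qquad h(t)=t\log t-t+1,\qquad \rho(s)=\big(s^2+s^{-2}+a_++a_-\big)^{1/2}.$$
The number $\lambda_0=\rho(1)=\alpha^{1/4}+\alpha^{-1/4}$ is the Marchenko–Pastur edge. For $\lambda=\rho(s)$ with $s>1$, let $g_\tau(\lambda)=(1+a_\tau s^{-2})/\lambda$. For $t\in[1,\Theta]$ define
$$S^0_\tau(t)=t\,a_\tau g_{-\tau}(\lambda),\qquad S^j_\tau(t)=\frac{\Theta a_\tau}{\lambda-S^{j-1}_{-\tau}(t)},\qquad c^0_\tau=a_\tau,\qquad c^j_\tau=\Theta a_\tau c^{j-1}_{-\tau}.$$
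A fraction whose denominator is not positive is read as $+\infty$. Our constant is
$$\Lambda_k(b)=\inf\Big\{\lambda>\lambda_0:\ \mathbb E\,S^k_\tau(T)<\lambda\ \text{ for all }\tau,T\text{ with }c^k_\tau\,\mathbb E\,h(T)\le b\Big\},\tag{1}$$
where $T$ ranges over random variables taking finitely many values in $[1,\Theta]$. We write $\lambda_k=\Lambda_k(0)$ and $\lambda_\infty=\sqrt\Theta\,\lambda_0$.

Formula (1) describes a tree in which generations $0,\dots,k-1$ have the largest degree that trimming allows. Generation $k$ has $T$ times the typical degree, and later generations are typical.

Suppose that $\epsilon\to\infty$. For an integer $k\ge0$ and $b\in[0,\infty)$, we are in *regime $(k,b)$* if
$$\frac{\log n}{d^{k}}\to\infty,\qquad \frac{\log n}{d^{k+1}}\to b,$$
and we then set $\Lambda=\Lambda_k(b)$. We are in *regime $\infty$* if $d=(\log n)^{o(1)}$, and we then set $\Lambda=\lambda_\infty$. Every sequence $\epsilon\to\infty$ has a subsequence in one of these regimes.

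**Theorem 1.1.** *(a) In each regime, with high probability,*
$$\|\widetilde M^E-pM\|_2\le(\Lambda+o(1))\sqrt d .$$
*(b) The ratio $\|\widetilde M^E-pM\|_2/\sqrt d$ converges to $\Lambda$ in probability in each of the following cases:*

- *$M$ is a sign matrix, in any regime;*
- *H1 and H2 hold, in any regime $(k,0)$;*
- *H1 holds, in regime $\infty$.*

The proof is in Section 3. Taking $\nu=1$ gives the best constant in Lemma 3.2 of [KMO10].

The levels $\lambda_k$ tend to $\lambda_\infty$ without reaching it, so there are infinitely many steps (Remark 2.1). For square sign matrices and $\theta=2$, the first ones are as follows.

| Range of $\epsilon$ | Constant |
|---|---|
| $(\log n)^{1/2}\ll\epsilon$ | $2$ |
| $(\log n)^{1/3}\ll\epsilon\ll(\log n)^{1/2}$ | $\sqrt{2+2\sqrt2}\approx2.197$ |
| $(\log n)^{1/4}\ll\epsilon\ll(\log n)^{1/3}$ | $\approx2.383$ |
| $1\ll\epsilon=(\log n)^{o(1)}$ | $2\sqrt2$ |

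The same remark identifies the role of the factor two. For square sign matrices and $(\log n)^{1/(k+1)}\ll\epsilon\ll(\log n)^{1/k}$, trimming restores the constant $2$ of dense matrices if and only if
$$\theta\le\sec^2\frac{\pi}{2k+2}.$$
These critical factors are $2,\ 4/3,\ 4-2\sqrt2,\dots$, so the choice of [KMO10] is the first of them.

When the number of revealed entries is linear in $n$, the spectrum ends at the Ramanujan value for the *maximal* degrees.

**Theorem 1.2.** *Assume H1, and let $\epsilon\ge\epsilon_0(\alpha,\theta)$ be fixed. Put $D_\pm=\lfloor\theta a_\pm\epsilon\rfloor$ and $\sigma_*=\sqrt{D_+-1}+\sqrt{D_--1}$. If $q\to\infty$ and $q=n^{o(1)}$, then the $q$-th singular value $\sigma_q(\widetilde M^E)$ converges to $\sigma_*$ in probability. Moreover, with high probability,*
$$\sigma_*-o(1)\le\|\widetilde M^E-pM\|_2\le\sigma_*+2 .$$

This is also proved in Section 3. We next describe the effect on the algorithm. Let $s_q=\sigma_q(pM)/\sqrt d$, and let $s_*\ge1$ solve $\rho(s_*)=\Lambda$.

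**Theorem 1.3.** *Assume H2 and one of the cases of Theorem 1.1(b). For any $Q=n^{o(1)}$, uniformly in $q\le Q$,*
$$\sigma_q(\widetilde M^E)/\sqrt d=\rho\big(\max\{s_q,s_*\}\big)+o(1).\tag{2}$$
*Suppose also that $r=O(\epsilon)$ and that $s_1,\dots,s_r$ stay bounded away from $s_*$. Then*
$$\frac{\langle M,\mathsf T_r(\widetilde M^E)\rangle}{\|M\|_F^2}=\frac1\epsilon\sum_{q\le r,\ s_q>s_*}\big(s_q^2-s_q^{-2}\big)+o(1),$$
$$\frac{\|M-\mathsf T_r(\widetilde M^E)\|_F^2}{\|M\|_F^2}=1-\frac1\epsilon\sum_{q\le r}\psi(s_q)+o(1),$$
*where $\psi(s)=-\Lambda^2$ for $s<s_*$, and $\psi(s)=s^2-a_+-a_--3s^{-2}$ for $s>s_*$.*

The proof is in Section 8.

As an example, build a square matrix $M$ of rank $r$ by repeating equally often the rows and columns of an $r\times r$ Hadamard matrix. Let $\epsilon/r\to x$, so that $|E|\sim xnr$, and take $\theta=2$ in regime $\infty$. For $x<3+2\sqrt2$ the output is asymptotically orthogonal to $M$, and the relative squared error is $1+8/x$. For $x>3+2\sqrt2$ the error is $2/x+3/x^2$. It therefore jumps from about $2.37$ to about $0.43$. For general $\theta$ the threshold is $(\sqrt\theta+\sqrt{\theta-1})^2$, which tends to $1$ as $\theta\downarrow1$.

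### 1.4 Related work

Bounds of order $\sqrt\epsilon$ after deleting vertices of large degree go back to Feige and Ofek [FO05], who built on [FKS89]. They were extended to bounded matrices in [KMO10], to other regularizations by Le, Levina and Vershynin [LLV17], and to heavy-tailed entries in [RV18, JSS20]. These results leave the constant unspecified. The sequel [KMO10b] remarks that trimming is probably not optimal. We know of no earlier determination of the trimmed norm, or of the transitions at $(\log n)^{1/k}$.

Sharp results are available without trimming. The norm is then governed by the largest degree [KS03, BBK20, HM23]. Alt, Ducatez and Knowles [ADK21] and Tikhomirov and Youssef [TY21] located the appearance of outliers at $\epsilon\asymp\log n$. In the symmetric case, a vertex creates an outlier when its degree exceeds twice the mean. A rectangular version is in [DWWZ25]. Our case $k=0$ is their one-vertex mechanism with a cap on the degree. The later steps involve an unbounded number of atypical vertices, and require solving an extremal problem over all trees (Lemma 3.3).

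We borrow several tools. The non-backtracking estimate of [BBK20, DZ24] is used as a black box, and we turn it into a norm bound as in [BBK20, ADK21]. The partition of unity in Section 3 is the IMS localization formula [CFKS87]. For dense noise, the function $\rho$ and the resolvent argument of Section 8 are in [BN12], and the error above threshold is in [GD14]. What is new in Theorem 1.3 is the threshold $s_*$ and the jump at it. Bordenave, Coste and Nadakuditi [BCN23] obtain detection thresholds for sparse completion with different, non-symmetric operators.

### 1.5 Open problems and future directions

*1. General matrices.* For $b>0$ we prove equality only for sign matrices. In general the profile of a step should depend on the distribution of the entries.

*2. Constant $\epsilon$.* Theorem 1.2 needs $\epsilon$ large, and does not locate the informative singular values.

*3. Finite size.* Our results are asymptotic. The $k$-th step requires $\log n$ of order $d^k$, so only the first steps can be seen at practical sizes. Quantitative error terms would indicate how to choose $\theta$ for a given $n$.

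## 2 Properties of the limit and some notations

The pair $(g_+,g_-)$ is the smallest positive solution of
$$g_\tau=\frac1{\lambda-a_\tau g_{-\tau}}.\tag{3}$$
Indeed, $y=g_+g_-$ must satisfy $\lambda g_\tau=1+a_\tau y$, and multiplying these two equations gives $y=s^{\pm2}$. Hence the iteration of (3) started from $0$ increases to $(g_+,g_-)$.

The function $S^j_\tau(t)$ is nondecreasing in $t$ and nonincreasing in $\lambda$. Thus the condition in (1) holds for every $\lambda>\Lambda_k(b)$. By (3) and induction,
$$S^{j+1}_\tau(1)=S^j_\tau(\Theta).\tag{4}$$
So $\Lambda_k(b)$ is nondecreasing in $b$, and equals $\lambda_{k+1}$ once $b\ge h(\Theta)\max_\tau c^k_\tau$. The next remark is proved in Appendix A.

**Remark 2.1.** *(i) We have $\lambda_k<\lambda_\infty$ for all $k$, and $\lambda_k\to\lambda_\infty$.*

*(ii) For $\alpha=1$ and $k\ge1$, we have $\lambda_k=2$ if and only if $\Theta\le\sec^2(\pi/(2k+2))$.*

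*(iii) One cannot restrict (1) to constant $T$, even for $\alpha=1$, $\Theta=2$, $k=1$.*

Rows and columns are the vertices of a bipartite graph $G$ with edge set $E$. For a vertex $v$ of type $\tau$ we write $a_v=a_\tau$. Its *load* is $\ell_v=\sum_{w\sim v}M_{vw}^2$. If $v$ is not trimmed, then $\ell_v\le\deg v\le\Theta a_vd$.

For an $m\times n$ matrix $X$ we write $\mathbf X=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$. The matrix $X_U$ is obtained by erasing all rows and columns outside the vertex set $U$. Constants $c,C>0$ may depend on all fixed parameters. Random $o(1)$ terms tend to $0$ in probability, and w.h.p. means with probability tending to $1$.

We use four elementary facts, valid for $\epsilon$ larger than a constant.

**(F1)** With probability $1-o(n^{-2})$ all degrees are at most $(\log n)^3$, by the Chernoff bound.

**(F2)** Fix $\delta>0$. W.h.p. at most $ne^{-c\epsilon}$ vertices are trimmed or have load above $(1+\delta)a_vd$. This follows from the Chernoff bound and independence within each type.

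**(F3)** The expected number of subtrees of $G$ with $j$ vertices is at most $n(C\epsilon)^j$, by Cayley's formula.

**(F4)** The entries of $pM$ lying in a set $J$ of rows and columns have Frobenius norm at most $C\epsilon\sqrt{|J|/n}$.

## 3 Proof of Theorems 1.1 and 1.2 and technical results

The first lemma bounds the norm in terms of the largest degree or load.

**Lemma 3.1.** *Fix $t>1$ and assume $\epsilon\ge\epsilon_0(\alpha,\nu,t)$. Let $D_\pm$ be deterministic numbers with $ta_\pm d\le D_\pm=O(\epsilon)$, and put $\beta=[(D_+-1)(D_--1)]^{-1/4}$. Let $U$ consist of the vertices of each type $\tau$ with degree at most $D_\tau$ or load at most $(1-\beta^2)D_\tau$. There is a deterministic matrix $\overline M$, with $|\overline M_{ij}|\le1$ and $|\overline M_{ij}-M_{ij}|\le\beta^2$, such that w.h.p.*
$$\|(M^E-p\overline M)_U\|_2\le\sqrt{D_+-1}+\sqrt{D_--1}+o(1).$$

Replacing $\overline M$ by $M$ changes the left side by at most $\epsilon\beta^2=O(1)$.

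Fix $\delta>0$ and an integer $R\ge2$. A vertex is *heavy* if it is not trimmed and $t_v=\ell_v/(a_vd)$ exceeds $1+\delta$. A set of heavy vertices is *linked* if it becomes connected when we join its members at distance at most $2R$ in $G$.

**Lemma 3.2.** *If $\epsilon\to\infty$, then w.h.p. every linked set $\mathcal S$ satisfies*
$$d\sum_{v\in\mathcal S}a_vh(t_v)\le(1+\delta)\log n .$$
*In particular $|\mathcal S|\le\log n$.*

The main step is deterministic. It says that no tree uses this budget better than those described by (1).

**Lemma 3.3.** *Let $\lambda>\Lambda_k(b)$. There is $\delta_0>0$ such that the following holds for all large $d$. Let $A$ be the weighted adjacency matrix of a finite tree with alternating types and weights in $[-1,1]$. Suppose that numbers $t_v\in[1,\Theta]$ satisfy*
$$\sum_wA_{vw}^2\le t_va_vd\ \text{ for all }v,\qquad\sum_va_vh(t_v)\le(b+\delta_0)d^k .$$
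*Then $\|A\|_2\le\lambda\sqrt d$.*

Finally, nearly extremal trees occur many times.

**Lemma 3.4.** *Assume one of the cases of Theorem 1.1(b). For each $\eta>0$ there is $\zeta>0$ such that, for each fixed $\kappa\in\mathbb R$, w.h.p.*
$$\sigma_{\lceil n^\zeta\rceil}(\widetilde M^E+\kappa pM)\ge(1-\eta)\Lambda\sqrt d .$$
*Under the hypotheses of Theorem 1.2, the same holds with $\sigma_*$ in place of $\Lambda\sqrt d$.*

These lemmas are proved in Sections 4–7.

*Proof (Theorem 1.2).* The lower bounds are given by Lemma 3.4. For the upper bounds, apply Lemma 3.1 with $\nu=1$, $t=(1+\theta)/2$ and $D_\pm=\lfloor\theta a_\pm\epsilon\rfloor$. The set $V$ of untrimmed vertices lies in $U$, and
$$\widetilde M^E=(M^E-p\overline M)_V+p\overline M_V .$$
The last matrix has Frobenius norm at most $\epsilon$. Hence $\sigma_q(\widetilde M^E)\le\sigma_*+\epsilon/\sqrt q+o(1)$. For large $\epsilon_0$ we also have $\epsilon\beta^2\le1$, and $\|p(M-M_V)\|_2\le1/2$ by (F2) and (F4). This gives the bound on the norm. ∎

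*Proof (Theorem 1.1).* Part (b) follows from part (a) and Lemma 3.4. Let $V$ be the set of untrimmed vertices and $H=(M^E-pM)/\sqrt d$. By (F2) and (F4),
$$\big\|(\widetilde M^E-pM)/\sqrt d-H_V\big\|_2=o(1).\tag{5}$$
In regime $\infty$, Lemma 3.1 with $D_\pm=\Theta a_\pm d$ finishes the proof.

Consider regime $(k,b)$. Fix $\lambda>\Lambda$, take $\delta_0$ from Lemma 3.3, and choose $\delta>0$ with $(1+\delta)b<b+\delta_0$.

*Localization.* For $v\in V$, let $\chi_v$ be the minimum of $R$ and the distance in $G[V]$ from $v$ to the heavy vertices. Let $J=\{v\in V:\chi_v<R\}$. By (F2), $|J|\le ne^{-c\epsilon}(C\epsilon)^R$. Obtain $K$ from $H_V$ by dropping the term $-pM/\sqrt d$ in the rows and columns of $J$. By (F4), $\|K-H_V\|_2=o(1)$. Moreover, $\mathbf K_{vw}\ne0$ implies $|\chi_v-\chi_w|\le1$.

Put $\omega=\pi/(2R)$. For a unit vector $f$ on $V$, let $f'_v=f_v\cos(\omega\chi_v)$ and $f''_v=f_v\sin(\omega\chi_v)$. Then $\|f'\|^2+\|f''\|^2=1$, and
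$$\langle f,\mathbf Kf\rangle-\langle f',\mathbf Kf'\rangle-\langle f'',\mathbf Kf''\rangle=(1-\cos\omega)\sum_{\chi_v\ne\chi_w}\mathbf K_{vw}f_vf_w .$$
The matrix on the right is $\mathbf K$ minus its diagonal blocks for the level sets of $\chi$. Its norm is therefore at most $2\|K\|_2$. The vector $f'$ is supported on $J$, and $f''$ on the set $V_0$ of untrimmed vertices that are not heavy. Hence
$$(1-\omega^2)\|K\|_2\le\max\big\{\|K_J\|_2,\|K_{V_0}\|_2\big\}.\tag{6}$$
Lemma 3.1 with $D_\pm=(1+2\delta)a_\pm d$ gives $\|K_{V_0}\|_2\le\sqrt{1+2\delta}\,\lambda_0+o(1)$.

*Reduction to trees.* The matrix $\sqrt d\,\mathbf K_J$ is the adjacency matrix of $G[J]$ with weights $M_{ij}$. Let $\mathcal C$ be a component of $G[J]$ and $A_{\mathcal C}$ its block. Each vertex of $\mathcal C$ is at distance less than $R$ from a heavy vertex of $\mathcal C$, so these heavy vertices form a linked set. By Lemma 3.2, $|\mathcal C|\le(\log n)^{C}$.

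Put $R'=\lceil\sqrt{\log n}\rceil$. W.h.p. $G$ contains no tree on at most $4R'+1$ vertices with two additional edges. Indeed, by (F3) the expected number of these is at most
$$\sum_{j\le4R'+1}n(C\epsilon)^j(j^2p)^2=n^{-1+o(1)}.$$
So each ball $\mathcal B$ of radius $R'$ in $\mathcal C$ becomes a tree after deleting at most one edge. The deletion changes the norm by at most $1$.

Apply Lemma 3.3 to this tree with $(1+\delta)d$ in place of $d$. We keep $t_v=\ell_v/(a_vd)$ at heavy vertices and take $t_v=1$ at the others. The budget condition holds by Lemma 3.2. Thus $\|A_{\mathcal B}\|_2\le\lambda\sqrt{(1+\delta)d}+1$. A closed walk of length $2R'$ stays in the ball around its starting point, so
$$\|A_{\mathcal C}\|_2^{2R'}\le\operatorname{Tr}A_{\mathcal C}^{2R'}\le|\mathcal C|\max_{\mathcal B}\|A_{\mathcal B}\|_2^{2R'}.$$
Since $|\mathcal C|^{1/(2R')}\to1$, we get $\|K_J\|_2\le\sqrt{1+\delta}\,\lambda+o(1)$.

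We conclude from (5) and (6), by taking $R$ large, $\delta$ small and $\lambda$ close to $\Lambda$. ∎

## 4 Proof of Lemma 3.1

The non-backtracking matrix of $X$ is indexed by ordered pairs of vertices. Its entry at $((v,w),(v',w'))$ is $\mathbf X_{v'w'}$ if $v'=w$ and $w'\ne v$, and is $0$ otherwise. We use two published results.

**Spectral radius** ([BBK20] for $\alpha=1$, [DZ24] in general). *Given $\alpha$, $C$ and $\eta>0$, there is $c>0$ with the following property. Let the $m\times n$ matrix $X$ have independent centered entries with $|X_{ij}|\le c$ and $\mathbb EX_{ij}^2\le C/n$. Suppose that the variances sum to at most $a_-$ in each row and at most $a_+$ in each column. Then w.h.p. its non-backtracking matrix has spectral radius at most $1+\eta$.*

**Ihara–Bass formula** ([BBK20, Lemma 4.1]). *Let $|X_{ij}|<1$, and let $\phi(x)=x/(1-x^2)$ act entrywise. Then $1$ is an eigenvalue of the non-backtracking matrix if and only if the matrix*
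$$\mathcal H(X)=I+\operatorname{diag}\Big(\sum_w\mathbf X_{vw}\phi(\mathbf X_{vw})\Big)-\phi(\mathbf X)$$
*is singular.*

Define $M'$ by $\phi(\beta M'_{ij})=\phi(\beta)M_{ij}$ and $|M'_{ij}|\le1$. Then $|M'_{ij}|\le|M_{ij}|/(1-\beta^2)$. Put
$$\overline M_{ij}=(1-\beta^2)M'_{ij}=M_{ij}\big(1-\beta^2M_{ij}'^2\big),$$
which has the required properties.

Let $X=\beta(M'^E-pM')$. Fix $1<t'<t$. For large $\epsilon_0$, the matrix $\sqrt{t'}X$ satisfies the hypotheses of the first result. So w.h.p. the non-backtracking matrix of $X$ has spectral radius below $1$. Then $\mathcal H(xX)$ is nonsingular for all $x\in[0,1]$. As $\mathcal H(0)=I$, it follows that $\mathcal H(X)$ is positive definite.

By (F1), up to an error $n^{-1+o(1)}$ in absolute row and column sums, we have
$$\phi(X)=\phi(\beta)(M^E-p\overline M).$$
Up to the same error, the diagonal entry of $\mathcal H(X)$ at a vertex $v\in U$ of type $\tau$ is at most
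$$1+\beta\phi(\beta)\sum_{w\sim v}M'_{vw}M_{vw}\le1+\beta\phi(\beta)D_\tau=\phi(\beta)\big(\beta^{-1}+\beta(D_\tau-1)\big).$$
In a positive definite block matrix, the norm of the off-diagonal block is at most the geometric mean of the norms of the diagonal blocks. The lemma follows, because
$$\prod_\tau\big(\beta^{-1}+\beta(D_\tau-1)\big)=\big(\sqrt{D_+-1}+\sqrt{D_--1}\big)^2 .\qquad∎$$

## 5 Proof of Lemma 3.2

Call $Y=d\sum_{v\in\mathcal S}a_vh(t_v)$ the cost of $\mathcal S$, and let $z=|\mathcal S|$. Each heavy vertex contributes at least $cd$, so $Y\ge cdz$. A linked set has linked subsets of every smaller size. Hence it suffices to exclude violations with $z\le\log n$. A violation satisfies
$$Y\ge\log n+\frac{\delta}{1+\delta}Y\ge\log n+c'dz.\tag{7}$$

The set $\mathcal S$ lies in a subtree of $G$ with $j\le2Rz$ vertices. Round each load down to an integer $t'_va_vd$. This changes the cost by $O(z)$, to a value $Y'$.

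Fix the tree, the set $\mathcal S$ and the numbers $t'_v\in[1,\Theta]$. Put $t'_v=1$ outside $\mathcal S$, and condition on the edges of the tree being present. Since $x^y-1\le y(x-1)$ for $y\in[0,1]$,
$$\mathbb E\prod_v(t'_v)^{\ell_v}\le\Theta^{2j}\exp\Big(p\sum_{\text{rows }v}\ \sum_{\text{columns }w}M_{vw}^2(t'_vt'_w-1)\Big)\le\exp\Big(d\sum_va_v(t'_v-1)+o(dz)\Big).$$
In the last step, the cross terms $(t'_v-1)(t'_w-1)$ contribute $O(pz^2)=o(1)$. By Markov's inequality, the conditional probability that $\ell_v\ge t'_va_vd$ for all $v\in\mathcal S$ is at most $\exp(-Y'+o(dz))$.

By (F3), the expected number of choices of the tree, the subset and the rounded loads is at most $n\epsilon^{Cz}$. By (7), a violation has probability at most $\sum_{z\ge1}\epsilon^{Cz}e^{-c'dz/2}$, which tends to $0$. ∎

## 6 Proof of Lemma 3.3

Since $\lambda>\Lambda_k(b)$, we have $S^k_\tau(1)<\lambda$ for both types. By (4) and monotonicity,
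$$S^j_\tau(t)\le S^k_\tau(1)<\lambda\qquad\text{for } j<k,\ t\in[1,\Theta].\tag{8}$$
Thus $S^j_\tau$ is finite and continuous on $[1,\Theta]$ for every $j\le k$. Define
$$F^j_\tau(x)=\max\big\{\mathbb E\,S^j_\tau(T):\ c^j_\tau\,\mathbb E\,h(T)\le x\big\}.$$
The pairs $(\mathbb Eh(T),\mathbb ES^j_\tau(T))$ form the convex hull of a compact curve. So the maximum is attained, and $F^j_\tau$ is nondecreasing and right-continuous. Choose $\delta_0>0$ such that $F^k_\tau(b+\delta_0)<\lambda$ for both types.

Call $(j,x)$ *admissible* if $j<k$ and $x>0$, or if $j=k$ and $x=b+\delta_0$. For admissible pairs, $F^j_\tau(x)<\lambda$.

Root the tree anywhere, and define from the leaves upward
$$S_v=\frac1d\sum_{u\text{ child of }v}\frac{A_{uv}^2}{\lambda-S_u}.$$
The numbers $\lambda-S_v$ are the pivots of Gaussian elimination in $\lambda I-A/\sqrt d$. The spectrum of $A$ is symmetric, so it suffices to show that all pivots are positive. Let $B_v$ be the sum of $a_uh(t_u)$ over $v$ and its descendants. The lemma follows from the case $j=k$ of the next claim.

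**Claim.** *Let $(j,x)$ be admissible and $\eta>0$. If $d$ is large enough, independently of the tree, then every vertex $v$ of type $\tau$ with $B_v\le xd^j$ satisfies*
$$S_v\le F^j_\tau(B_v/d^j)+\eta .$$

We use induction on $j$ and, for fixed $j$, induction from the leaves upward. We may assume $2\eta\le\lambda-\max_\tau F^j_\tau(x)$. Every child $u$ of $v$ has $B_u\le B_v$, so the inner induction gives $\lambda-S_u\ge\eta$.

Put $L=2x/\eta^2$, and call a child *cheap* if $B_u\le Ld^{j-1}$. At most $xd/L$ children are not cheap. Together they contribute at most $x/(L\eta)=\eta/2$ to $S_v$. It remains to show that the cheap children contribute at most $F^j_\tau(B_v/d^j)+o(1)$, uniformly as $d\to\infty$.

*The case $j=0$.* In the subtree of a cheap child, every vertex $w$ has $a_wh(t_w)\le L/d$. Hence $t_w\le\bar t$, where $\bar t=\bar t(d)\to1$. The numbers $\bar g_\tau=\bar t^{-1/2}g_\tau(\lambda\bar t^{-1/2})$ solve
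$$\bar g_\tau=\frac1{\lambda-\bar ta_\tau\bar g_{-\tau}}.$$
By induction within the subtree, $1/(\lambda-S_u)\le\bar g_{-\tau}=g_{-\tau}+o(1)$. The cheap children therefore contribute at most $S^0_\tau(t_v)+o(1)$. Since $a_\tau h(t_v)\le B_v$, we have $S^0_\tau(t_v)\le F^0_\tau(B_v)$.

*The case $j\ge1$.* Apply the claim for $(j-1,L)$. For each cheap child $u$ there is a random variable $T_u$ with
$$c^{j-1}_{-\tau}\,\mathbb Eh(T_u)\le B_u/d^{j-1},\qquad S_u\le\mathbb E\,S^{j-1}_{-\tau}(T_u)+o(1).$$
By (8) and Jensen's inequality,
$$\frac1{\lambda-S_u}\le\mathbb E\,\frac1{\lambda-S^{j-1}_{-\tau}(T_u)}+o(1)=\frac{\mathbb E\,S^j_\tau(T_u)}{\Theta a_\tau}+o(1).$$
The weights $A_{uv}^2/(\Theta a_\tau d)$ sum to at most $1$. Let $T$ be the mixture of the $T_u$ with these weights, with the remaining mass at $1$. The cheap children then contribute at most $\mathbb ES^j_\tau(T)+o(1)$. Moreover,
$$c^j_\tau\,\mathbb Eh(T)=\frac1d\sum_uA_{uv}^2\,c^{j-1}_{-\tau}\,\mathbb Eh(T_u)\le\frac{B_v}{d^j}.$$
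Hence $\mathbb ES^j_\tau(T)\le F^j_\tau(B_v/d^j)$, as required. ∎

## 7 Proof of Lemma 3.4

We first treat regime $(k,b)$.

### 7.1 Choosing a tree

Take $\tau$ and $T$ with $c^k_\tau\mathbb Eh(T)\le b$, and let $T$ equal $t_l$ with probability $\pi_l>0$. When $k=0$ we replace $T$ by its mean. This preserves $\mathbb ES^0_\tau(T)$ and does not increase $\mathbb Eh(T)$.

For $R>k$, the associated *spider* has a center of type $\tau$ and one path of length $R$, called a leg, for each $l$. In leg $l$, consider the edge from depth $j$ to depth $j+1$, and let $a$ be the value of $a_\pm$ at depth $j$. Its squared weight is
$$\Theta a\ \text{ if } j<k,\qquad t_la\ \text{ if } j=k,\qquad a\ \text{ if } j>k,$$
multiplied by $\pi_l$ when $j=0$.

For every $\lambda'<\Lambda$, some spider has norm above $\lambda'$. If $\Lambda=\lambda_0$, take $T=1$ and test on the constant vector, with $R$ large.

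Otherwise, choose $\lambda$ with $\max\{\lambda',\lambda_0\}<\lambda<\Lambda$, and choose $\tau,T$ with $\mathbb ES^k_\tau(T)\ge\lambda$. Suppose that the norm were at most $\lambda'$ for all $R$. Then every pivot of $\lambda I$ minus the spider's matrix would be at least $\lambda-\lambda'$. As $R\to\infty$, the iteration (3) along each leg converges. The pivot at the center would therefore tend to $\lambda-\mathbb ES^k_\tau(T)\le0$, a contradiction.

### 7.2 The probability of one copy

Fix such a spider and a small $\eta>0$. By H1, the pairs with $M_{ij}^2\ge1-\eta$ form a bipartite graph with at least $cn^2$ edges. Deleting vertices of low degree repeatedly, we find a subgraph $\Gamma$ of minimum degree at least $c'n$.

Take a root of type $\tau$ in $\Gamma$. Explore $G$ breadth first, revealing all edges at vertices of depth at most $R$. Put $D_v=\lfloor\Theta a_vd\rfloor$. If $k\ge1$, assign a fraction $\pi_l$ of the root's children to leg $l$, together with their descendants. We round down and follow the order of the labels. If $k=0$, every vertex belongs to the single leg.

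The root is *good* if the revealed edges form a tree and each vertex $v$ of depth $j\le R$ meets the following requirement.

1. If $j<k$, it has exactly $D_v-1$ children, all joined to it by edges of $\Gamma$.
2. If $j=k$ and $v$ is in a leg with $t_l>1$, it has between $(1-\eta)t_la_vd$ and $D_v-1$ children.
3. Otherwise, it has at most $D_v-1$ children, and the edges to them have total squared weight at least $(1-\eta)a_vd$.

Requirement 2 arises only when $b>0$, and hence only for sign matrices.

While these requirements hold, only $\epsilon^{O(1)}$ vertices have been discovered. Excluding further edges among them costs a factor $1-o(1)$. Given the past, requirement 1 has probability at least $e^{-C\epsilon}$. Requirement 3 has probability at least $1-e^{-c\epsilon}$, by H2 and the Chernoff bound.

By convexity, $h(\max\{1,(1-\eta)t_l\})\le(1-\eta)h(t_l)$. Stirling's formula then shows that requirement 2 has probability at least $\exp(-(1-\eta/2)a_vd\,h(t_l))$.

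Requirement 1 concerns $O(\epsilon^{k-1})$ vertices. Multiplying, a root is good with probability at least
$$\exp\Big(-O(\epsilon^k)-(1-\eta/2)\,d^{k+1}c^k_\tau\,\mathbb Eh(T)\Big)\ge n^{-1+\eta/4}.$$

The ball of radius $R$ around a good root is an induced tree of untrimmed vertices. Its weighted adjacency matrix has norm at least $\lambda'\sqrt{(1-2\eta)d}$. To see this, first make all weights nonnegative by conjugating with a diagonal sign matrix. Next decrease the weights, so that the total squared weight from each vertex to its children in a given leg is exactly $(1-2\eta)d$ times the corresponding squared weight of the spider.

For each leg and depth, take the normalized vector on those vertices whose entries are the products of weights along the path from the root. Add the indicator of the root. On the span of these vectors, the matrix compresses to $\sqrt{(1-2\eta)d}$ times the spider's matrix.

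In regime $\infty$, and for fixed $\epsilon$, we instead impose requirement 1 at all depths $j\le R$. A root is then good with probability at least $\exp(-O(\epsilon^{R+1}))=n^{-o(1)}$. The ball compresses to a path with alternating weights $\sqrt{(1-\eta)(D_\pm-1)}$. As $R\to\infty$, the norm of this path tends to the sum of its two weights.

### 7.3 Many copies

Let $N$ be the number of good roots, so that $\mathbb EN\ge cn^{\eta/4}$. Consider two explorations with prescribed, vertex-disjoint outcomes. The two events involve only $\epsilon^{O(1)}$ common pairs, and both require these pairs to be absent. Their joint probability is therefore $1+o(1)$ times the product of their probabilities.

Explorations that intersect have roots within distance $2R+2$. By (F1),
$$\mathbb EN^2\le(1+o(1))(\mathbb EN)^2+(\log n)^C\,\mathbb EN+o(1).$$
So $N\ge\mathbb EN/2$ w.h.p. For a small $\zeta>0$, we can then select $\lceil n^\zeta\rceil$ good roots at mutual distance above $2R+2$.

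Their balls form an induced forest on at most $\sqrt n$ vertices. On these vertices $\kappa pM$ has norm $o(1)$. Interlacing proves the lemma, since $\lambda'<\Lambda$ and $\eta$ were arbitrary and $R$ can be taken large. ∎

## 8 Proof of Theorem 1.3

Write $\widetilde M^E/\sqrt d=Z+W$ with $Z=pM/\sqrt d$. By Theorem 1.1, $\|W\|_2\to\Lambda$. By H2, $\sum_qs_q^2=(1+o(1))\epsilon$.

Let $Z'$ be the part of the singular value decomposition of $Z$ with $s_q\ge1/\epsilon$. It has rank $O(\epsilon^3)$, and $\|Z-Z'\|_2\le1/\epsilon$. The singular vector equations show that its singular vectors have entries at most $\epsilon^C/\sqrt n$. Let $P$ be the block diagonal matrix whose two blocks hold the left and right singular vectors of $Z'$.

### 8.1 The resolvent on the signal space

Iterating (3) gives $g_\tau(\lambda)=\sum_{j\ge0}\mu_{j,\tau}\lambda^{-j-1}$. Here $\mu_{j,\tau}$ vanishes for odd $j$. For even $j$ it counts plane trees with $j/2$ edges and root of type $\tau$, each edge being weighted by the value of $a_\pm$ at its parent.

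**Lemma 8.1.** *For each fixed $j$,*
$$\big\|P^T\mathbf W^jP-\operatorname{diag}(\mu_{j,-}I,\mu_{j,+}I)\big\|_2=o(1).$$

*Proof.* By (5), we may replace $W$ by $H_V$. We first treat the untrimmed matrix $H$. A product of $j$ entries of $\mathbf H$ involving $e$ distinct edges has expected absolute value at most $(2p)^ed^{-j/2}$. Its expectation vanishes if some edge occurs only once.

*Mean.* Expand $(\mathbb E\mathbf H^j)_{vw}$ over walks in which every edge is repeated, so that $e\le j/2$. If $v\ne w$, some edge is used an odd number of times, and then $e<j/2$. There are at most $e-1$ free vertices, so the entry is $O(\epsilon^{-1/2}/n)$.

If $v=w$, all walks contribute $o(1)$ except those that traverse each edge of a tree exactly twice. Summing these from the leaves and using H2 gives $\mu_{j,\tau}+o(1)$. Thus $\mathbb E\mathbf H^j$ is within $o(1)$ of $\operatorname{diag}(\mu_{j,-}I,\mu_{j,+}I)$ in operator norm.

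*Variance.* Let $f,f'$ be columns of $P$. Only pairs of walks with a common edge contribute to the variance of $\langle f,\mathbf H^jf'\rangle$. Their union is connected, so with $e$ edges it has at most $e+1$ vertices. The variance is therefore at most
$$\epsilon^Cn^{-2}\max_{e\le2j}n^{e+1}p^e\le\epsilon^{C'}/n .$$

*Trimming.* Let $N_v$ be the total absolute weight of the walks of length $j$ through $v$. The same count gives $\mathbb EN_v^2\le\epsilon^C$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big|\langle f,(\mathbf H^j-\mathbf H_V^j)f'\rangle\big|\le\frac{\epsilon^C}n\sum_v\mathbb E\big[N_v\mathbb I(v\notin V)\big]\le\epsilon^{C'}e^{-c\epsilon}.$$
The last two bounds remain $o(1)$ after summing over the $O(\epsilon^6)$ pairs $f,f'$. ∎

Fix $\eta>0$, and expand $(\lambda-\mathbf W)^{-1}$ in powers of $1/\lambda$ for $\lambda\ge\Lambda+2\eta$. The term $j=0$ in Lemma 8.1 is exact, and the tails of the series are geometric. So $P^T(\lambda-\mathbf W)^{-1}P$ differs from $\operatorname{diag}(g_-I,g_+I)$ by $o(1)\lambda^{-2}$. As $g_\tau\ge1/\lambda$, we obtain
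$$\big(P^T(\lambda-\mathbf W)^{-1}P\big)^{-1}=\operatorname{diag}\big(g_-(\lambda)^{-1}I,\ g_+(\lambda)^{-1}I\big)+o(1),\tag{9}$$
uniformly in $\lambda\ge\Lambda+2\eta$.

### 8.2 Singular values

Fix $\gamma>0$. By the Schur complement formula, the number of singular values of $\gamma Z'+W$ above $\lambda$ equals the number of negative eigenvalues of the left side of (9) minus $\gamma P^T\mathbf Z'P$. Without the error term, this matrix is the direct sum of the blocks
$$\begin{pmatrix}1/g_-(\lambda)&-\gamma s_q\\-\gamma s_q&1/g_+(\lambda)\end{pmatrix}.$$
Recall that $g_+g_-=s^{-2}$ when $\lambda=\rho(s)$. So a block has a negative eigenvalue exactly when $\gamma s_q>1$ and $\rho(\gamma s_q)>\lambda$.

By (3), $1/g_\tau$ has derivative at least $1$ in $\lambda$. Hence w.h.p. the error in (9) is absorbed by shifting $\lambda$ by $\pm\eta$. This locates all singular values above $\Lambda+3\eta$ to within $\eta$.

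On the other hand, Lemma 3.4 with $\kappa=\gamma-1$ gives $\sigma_Q(\gamma Z+W)\ge\Lambda-o(1)$. Since $\eta$ is arbitrary and $\|Z-Z'\|_2\to0$,
$$\max_{q\le Q}\Big|\sigma_q(\gamma Z+W)-\rho\big(\max\{\gamma s_q,s_*\}\big)\Big|=o(1).\tag{10}$$
The case $\gamma=1$ is (2).

### 8.3 The error

Consider the convex function
$$\Phi(\gamma)=\sum_{q\le r}\sigma_q(\gamma Z+W)^2=\max_{\operatorname{rank}X\le r}\big\{2\langle X,\gamma Z+W\rangle-\|X\|_F^2\big\}.$$
At $\gamma=1$ the maximum is attained at $X_r=p\,\mathsf T_r(\widetilde M^E)/\sqrt d$. Thus $2\langle X_r,Z\rangle$ is a subgradient of $\Phi$ at $1$.

Let $\Phi_0(\gamma)=\sum_{q\le r}\rho(\max\{\gamma s_q,s_*\})^2$. Since $\sum_{q\le r}(1+s_q)=O(\epsilon)$, equation (10) gives $\Phi(\gamma)=\Phi_0(\gamma)+o(\epsilon)$ for each fixed $\gamma$. By the gap assumption, $\Phi_0$ is smooth on a fixed neighborhood of $1$, and $\Phi_0''=O(\epsilon)$ there.

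The subgradient lies between the left and right difference quotients of $\Phi$ at $1$. Letting their step tend to $0$ after $n\to\infty$, we get
$$2\langle X_r,Z\rangle=\Phi_0'(1)+o(\epsilon)=2\sum_{q\le r,\ s_q>s_*}\big(s_q^2-s_q^{-2}\big)+o(\epsilon).$$
This is the formula for the scalar product. The formula for the error follows from $\|Z-X_r\|_F^2=\|Z\|_F^2-2\langle X_r,Z\rangle+\Phi(1)$. ∎

## A Proof of Remark 2.1

(i) At $\lambda=\lambda_\infty$ we have $g_\tau\le(1+a_\tau)/\lambda_\infty=\sqrt{a_\tau/\Theta}$. By induction, $S^j_\tau(\Theta)\le\sqrt{\Theta a_\tau}<\lambda_\infty$ for all $j$. Continuity in $\lambda$ gives $\lambda_k<\lambda_\infty$.

Now let $\lambda>\sup_k\lambda_k$. By (4), the numbers $S^j_\tau(\Theta)$ increase to limits $S_\tau\le\lambda$, which satisfy $S_\tau(\lambda-S_{-\tau})=\Theta a_\tau$. Thus $2\sqrt{\Theta a_\tau}\le S_\tau+\lambda-S_{-\tau}$. Summing over the two types gives $\lambda_\infty\le\lambda$.

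(ii) Write $\Theta=\sec^2\varphi$ with $0<\varphi<\pi/2$, and let $\lambda\downarrow2$, so that $g_\pm\to1$. As long as $j\varphi<\pi/2$, induction gives the limit
$$2-S^{j-1}(\Theta)=\frac{\cos((j+1)\varphi)}{\cos\varphi\,\cos(j\varphi)}.$$
If $(k+1)\varphi\le\pi/2$, then $S^{k-1}(\Theta)\le2$ for every $\lambda>2$, so $\lambda_k=2$. Otherwise the limit of $S^{k-1}(\Theta)$ lies in $(2,\infty]$, and $\lambda_k>2$.

(iii) Let $\lambda=\rho(s)$ with $\xi=s^2-1$ small. The inequality $\mathbb ES^1(T)\ge\lambda$ reads
$$\mathbb E\,\frac1{2+\xi-T}\ge\frac{2+\xi}{2+2\xi}.$$
A constant $T$ must be at least $1+\xi/2+o(\xi)$, so $h(T)\ge(1/8+o(1))\xi^2$.

Put $h_2=h(2)=2\log2-1<1/2$. Let $T=2$ with a suitable probability $(1/2-h_2+o(1))\xi^2$, and $T=1+h_2\xi$ otherwise. This also satisfies the inequality, and
$$\mathbb Eh(T)=\big(h_2(1-h_2)/2+o(1)\big)\xi^2 .$$
Since $h_2(1-h_2)<1/4$, the two-valued choice reaches $\lambda$ with a strictly smaller budget $b$. ∎
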